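# Almost Global Convergence of Direct Policy Search with Momentum for Generic SISO Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Convergence proofs for direct policy search usually rely on a coercive cost. The linear quadratic Gaussian (LQG) cost is not coercive, so a descent trajectory may approach the stability boundary or run off to infinity. Keivan, Seiler, Dullerud and Hu excluded both possibilities for the gradient flow on one first-order plant with a controllable policy parameterization. Their conclusion already fails when the measurement of that plant is rescaled. We show that momentum removes the obstacle, with no regularization, projection or preconditioning. First, for multivariable plants under the standard LQG assumptions, the heavy-ball flow remains stabilizing at all times, for every positive friction and almost every initial stabilizing policy and velocity. Second, for every minimal single-input single-output (SISO) plant, with generic state weight and process noise intensity, the same flow in the full-order controllable parameterization converges exponentially to the optimal controller from almost every initial condition. If the controller order exceeds the plant order, the cost still converges to its global minimum. First-order plants need no genericity assumption.**

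## I. INTRODUCTION

Direct policy search is well understood for the linear quadratic regulator (LQR), whose cost is coercive and gradient dominated [1]–[3]. For LQG control over state-space controllers, both properties are lost [4]. Much is now known about this landscape. Minimal stationary points are optimal [4], suboptimal stationary points can be converted into strict saddles [5], [6], and every full-order local minimum is global [6]. These results do not say whether a search trajectory stays in the feasible set.

Most convergence guarantees are local or concern a modified problem. A Riemannian method converges locally [7], a regularized method solves output estimation globally [8], and a frequency-domain method works with the infinite-dimensional Youla parameter [9]. In discrete time, global guarantees have been reported for lifted or noise-perturbed history representations [10], [11]. The later study [12] restores coerciveness by adding noise and proves convergence to approximately stationary points.

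The closest work is the case study of Keivan, Seiler, Dullerud and Hu [13]. They keep the original cost, fix the controller's input gain, and construct a positive invariant set for the Euclidean gradient flow on one first-order plant. That study raises the question of whether an unmodified first-order method in this parameterization can overcome non-coerciveness in general. Gradient flow cannot, as Example 1 shows. Liu [14] found the same type of boundary collision for LQR with a singular initial covariance.

In this paper, we give a positive answer for Polyak's heavy-ball method [15], which was previously applied to LQR for the purpose of acceleration [16]. We assume exact gradients and the standard LQG conditions, and we allow any positive friction.

1. The heavy-ball flow remains stabilizing at all times from almost every initial condition (Theorem 1). This holds for multivariable plants in the state-space parameterization and for SISO plants in the controllable one.
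2. For SISO plants in the controllable parameterization, with controller order at least the plant order and with *regular* data, the cost converges to the global minimum from almost every initial condition (Theorem 2). If the orders agree and the optimal controller is minimal, the policy converges exponentially, and so does the heavy-ball iteration with small steps (Corollary 1).
3. For every minimal SISO plant, regularity and minimality of the optimal controller hold for all positive definite $(Q,W)$ outside a proper algebraic set. They always hold for first-order plants (Lemma 2).

The proof has two parts. The finite-cost part of the stability boundary has codimension at least two, while the heavy-ball flow contracts phase-space volume at a constant rate. Collisions therefore have measure zero, by an argument in the tradition of Saari [17] and Aizenman [18]. To exclude slow drift toward the boundary or infinity, we construct a Lipschitz descent field that remains valid near any number of nearly cancelled marginal or fast modes. The algebra in this step resembles the uniqueness proof of Åström and Söderström for ARMA estimation [19]. Boundary points are read as lower-order systems, as in rational approximation [20].

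## II. BACKGROUND AND PROBLEM FORMULATION

### A. Background: Policy Optimization for LQG

Consider the plant and cost

$$\dot x=Ax+Bu+w,\qquad y=Cx+v,\qquad J=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T(x^\top Qx+u^\top Ru)\,dt, \tag{1}$$

where $x\in\mathbb R^n$, $Q\succeq0$, $R\succ0$, and $w,v$ are independent white Gaussian noises with intensities $W\succeq0$, $V\succ0$. Throughout, $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(C,A)$ and $(Q^{1/2},A)$ are observable.

Let $S$ and $P$ be the stabilizing solutions of the control and filter Riccati equations, and put $K=R^{-1}B^\top S$ and $L=PC^\top V^{-1}$. Among stabilizing controllers

$$\dot\xi=A_K\xi+B_Ky,\qquad u=C_K\xi,\qquad \xi\in\mathbb R^\ell,$$

of all orders, the minimum cost $J_*$ is attained by $(A_K,B_K,C_K)=(A-BK-LC,\,L,\,-K)$ [21].

We fix $\ell\ge1$ and use two choices of policy parameter $\theta\in\mathbb R^d$.

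- In the *state-space parameterization*, $\theta$ lists all entries of $(A_K,B_K,C_K)$.
- In the *controllable parameterization*, for SISO plants, $(A_K,B_K)$ is in controllable canonical form. The controller is $q(s)/p(s)$, with $p$ monic of degree $\ell$ and $\deg q<\ell$, and $\theta$ lists the $2\ell$ free coefficients. Common factors are allowed. For $\ell=1$ this is the choice $B_K=1$ of [13].

In both cases the set $\mathcal K$ of internally stabilizing parameters is open, and $J$ is analytic on $\mathcal K$.

### B. Problem Statement: Gradient Flow and Momentum

The following example shows that the gradient flow $\dot\theta=-\nabla J(\theta)$ can leave $\mathcal K$.

**Example 1.** Take $A=-1$, $B=Q=R=W=1$, $C=4$ and $V=16$. This is the plant of [13] with its measurement multiplied by four. For the controller $\theta_2/(s+\theta_1)$, put $c=4\theta_2$ and $\epsilon=\theta_1-c$. Then $\mathcal K=\{\theta_1>-1,\ \epsilon>0\}$, and [13, Eq. (11)] can be written as

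$$J=\frac12+\frac{c+c^2+4c^2/\epsilon}{2(1+\theta_1)}.$$

For bounded $r=-c/\epsilon$ and small $\epsilon$, the gradient flow satisfies $\dot\theta_1=2r^2+O(\epsilon)$ and $\dot c=-8(4r^2-8r+1)+O(\epsilon)$. Hence

$$\dot\epsilon=34r^2-64r+8+O(\epsilon),\qquad \epsilon\dot r=-34r^3+96r^2-72r+8+O(\epsilon).$$

The cubic equals $5/4$ at $r=3/2$ and $-74/27$ at $r=5/3$. Between these values the quadratic is at most $-38/9$. For small $\epsilon_0$, trajectories in the open sector $\{3/2<r<5/3,\ 0<\epsilon<\epsilon_0\}$ therefore stay in it and satisfy $\dot\epsilon\le-4$. They reach the non-stabilizing policy $\theta=0$ in finite time, with limiting cost $1/2>J_*=6\sqrt2-8$.

We study instead the heavy-ball flow with friction $\gamma>0$,

$$\ddot\theta+\gamma\dot\theta+\nabla J(\theta)=0. \tag{2}$$

Solutions are understood to take values in $\mathcal K$. "Almost every initial condition" refers to Lebesgue measure for $(\theta(0),\dot\theta(0))\in\mathcal K\times\mathbb R^d$, so arbitrarily small random initial velocities are covered. Along (2),

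$$E:=J(\theta)-J_*+\tfrac12|\dot\theta|^2\quad\text{satisfies}\quad \dot E=-\gamma|\dot\theta|^2. \tag{3}$$

Thus the cost and the speed are bounded, and $\int|\dot\theta|^2dt\le E(0)/\gamma$.

## III. OPTIMIZATION LANDSCAPE

This section concerns SISO plants and the controllable parameterization with $\ell\ge n$. Polynomials have real coefficients, and $\deg0=-\infty$.

### A. A Polynomial Form of the Cost

Write $C(sI-A)^{-1}B=b/a$ with $a=\det(sI-A)$. Write the optimal controller as $q_*/p_*$ with $p_*=\det(sI-A+BK+LC)$. For a pair $(p,q)$, define

$$\chi=ap-bq,\qquad N=p_*q-q_*p. \tag{4}$$

Here $\chi$ is the closed-loop characteristic polynomial, and $\chi_*=ap_*-bq_*$ is Hurwitz. Expanding gives

$$\chi_*p=p_*\chi+bN,\qquad \chi_*q=q_*\chi+aN. \tag{5}$$

The next lemma is a polynomial version of a classical $\mathcal H_2$ identity [21].

**Lemma 1.** On $\mathcal K$, $\displaystyle J-J_*=\frac{RV}{2\pi}\int_{\mathbb R}\Big|\frac{N(\mathrm i\omega)}{\chi(\mathrm i\omega)}\Big|^2d\omega$.

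*Proof:* Run the Kalman filter $\dot{\hat x}=A\hat x+Bu+Le$, $e=y-C\hat x$, alongside the closed loop. In steady state, $e$ is white with intensity $V$, and $x-\hat x$ has covariance $P$ and is uncorrelated with $\hat x$. Completing the square with the control Riccati equation gives

$$J=\operatorname{tr}(QP)+VL^\top SL+R\,\mathbb E(u+K\hat x)^2.$$

The first two terms sum to $J_*$. With $\beta=\det(sI-A+LC)$, the filter equations give $\beta e=ay-bu$ and $\beta(u+K\hat x)=p_*u-q_*y$. Since $pu=qy$, the transfer function from $e$ to $u+K\hat x$ is $N/\chi$. ■

To treat fast modes and marginal modes together, we pass to the unit disc. For a polynomial $h$ with an assigned degree $k\ge\deg h$, set

$$\hat h(z)=(z+1)^k\,h\Big(\frac{z-1}{z+1}\Big).$$

This is a linear bijection on polynomials of degree at most $k$. The coefficient of $z^k$ in $\hat h$ is $h(1)$, and $\hat h(-1)$ is $(-2)^k$ times the coefficient of $s^k$ in $h$.

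Assign to $a,\,b,\,p_*,\,q_*,\,p,\,q$ the degrees $n,\,n+1,\,n,\,n-1,\,\ell,\,\ell-1$, and add degrees in products. Then (4) and (5) hold for the transformed polynomials. **We now drop the hats and work in $z$, unless $s$ is mentioned.** In particular, $\chi_*$ has degree $2n$, is Schur (all its roots lie in $|z|<1$), and satisfies $\chi_*(-1)=4^n$.

For $m\ge0$, define

$$\begin{aligned}
\mathcal P_m&=\{(p,q):\deg p\le m,\ \deg q<m\},\\
\mathcal A_m&=\{(p,q)\in\mathcal P_m:\chi\text{ is monic of degree }n+m\},\\
\mathcal D_m&=\{(p,q)\in\mathcal A_m:\chi\text{ is Schur}\}.
\end{aligned}$$

When nonempty, $\mathcal A_m$ is an affine hyperplane of dimension $2m$ in $\mathcal P_m$.

Let $\sigma(\theta)$ be the value of the original characteristic polynomial at $s=1$. It is affine in $\theta$, and $\sigma\ge1$ on $\mathcal K$ because a monic Hurwitz polynomial has positive coefficients. The map $\zeta(\theta)=(p,q)/\sigma(\theta)$ is a diffeomorphism from $\mathcal K$ onto $\mathcal D_\ell$. Using the original coefficients in $s$ as linear coordinates on $\mathcal P_\ell$, it reads

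$$\zeta(\theta)=(\varepsilon,\varepsilon\theta),\qquad \varepsilon=\frac1{\sigma(\theta)}=\frac{\chi(-1)}{(-2)^{n+\ell}}, \tag{6}$$

where $\chi$ belongs to the normalized pair $\zeta$.

For strictly proper rational functions $G=\sum_{t\ge1}g_tz^{-t}$ and $H=\sum_{t\ge1}h_tz^{-t}$, put $\langle G,H\rangle=\sum_tg_th_t$ and $\|H\|^2=\langle H,H\rangle$ whenever these converge. Since $|d\omega|=2|dz|/|z+1|^2$ on the unit circle, Lemma 1 becomes

$$J(\theta)-J_*=2RV\,F(\zeta(\theta)),\qquad F=\|H\|^2,\qquad H=N/\chi. \tag{7}$$

### B. Regular Data

For a polynomial $h$ of degree $k$, let $h^\sharp(z)=z^kh(1/z)$. Consider a coprime pair $\zeta_1=(p_1,q_1)\in\mathcal D_m$, with polynomials $\chi_1,N_1$ given by (4). Both $\chi_1^\sharp$ and $\chi_*^\sharp$ are invertible modulo $\chi_1$. Define the *residual* of $\zeta_1$ as the unique polynomial $\nu$ with

$$\nu\,(\chi_1^\sharp)^2\equiv N_1\chi_*^\sharp\pmod{\chi_1},\qquad \deg\nu<n+m. \tag{8}$$

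Since $\deg N_1<n+m$, we have $\nu=0$ if and only if $N_1=0$.

**Definition 1.** The LQG data are *regular* if no coprime $\zeta_1\in\mathcal D_m$ with $0\le m<n$ has a residual that is nonzero, has degree less than $n-m$, and has a root on the unit circle.

As the proof of Lemma 3 shows, the degree condition says that $\zeta_1$ is stationary among controllers of order $m$. A root on the circle says that the cost is also insensitive, to first order, to a marginal mode appended at that frequency.

**Lemma 2 (Genericity).** Fix a minimal SISO triple $(A,B,C)$ and $R,V>0$. For all positive definite $(Q,W)$ outside a proper algebraic set, the data are regular and $p_*,q_*$ are coprime. If $n=1$, both properties always hold.

*Proof:* If $n=1$, a nonzero residual of degree less than $n-m$ is constant and has no roots. Also $q_*=-KL\ne0$. This proves the last claim.

For general $n$, we count dimensions of semialgebraic sets [22]. Let $\mathcal V_m$ be the set of polynomials of degree less than $n-m$ that vanish somewhere on the unit circle, including the zero polynomial. Each is divisible by $z\pm1$ or by some $z^2-2cz+1$, so $\dim\mathcal V_m\le n-m-1$.

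If regularity fails, some coprime $\zeta_1\in\mathcal D_m$ with $m<n$ has residual $\nu\in\mathcal V_m$. The same is true if $p_*,q_*$ have a common factor, since cancelling their greatest common divisor and normalizing gives a pair with $\nu=0$.

Fix $m$, $\zeta_1$ and $\nu$. We bound the dimension of the set of compatible $\chi_*$. Choose polynomials with $h_1p_1+h_2q_1=1$. By (5), $\chi_*\equiv(h_1b+h_2a)N_1$ modulo $\chi_1$. Then (8) gives

$$\Psi:=\chi_*\chi_*^\sharp\equiv(h_1b+h_2a)\,\nu\,(\chi_1^\sharp)^2\pmod{\chi_1}. \tag{9}$$

The right side is fixed. Moreover, $\Psi(z)=z^{4n}\Psi(1/z)$ and $\Psi(-1)=16^n$.

The difference of two such polynomials $\Psi$ is divisible by $\chi_1$, and by symmetry also by $\chi_1^\sharp$. It therefore equals $\chi_1\chi_1^\sharp h$ for a polynomial $h$ with $h(z)=z^{2(n-m)}h(1/z)$ and $h(-1)=0$. These $h$ form a space of dimension $n-m$. The polynomial $\Psi$ determines $\chi_*$ through its roots in the open disc. Letting $\zeta_1$ and $\nu$ vary, the exceptional $\chi_*$ thus lie in a semialgebraic set of dimension at most

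$$2m+(n-m-1)+(n-m)=2n-1.$$

It remains to pull this set back to $(Q,W)$. In the variable $s$, we have $\chi_*=\alpha\beta$ with $\alpha=\det(sI-A+BK)$ and $\beta=\det(sI-A+LC)$. Each $\chi_*$ has finitely many such factorizations. The return difference identity reads

$$\alpha(s)\alpha(-s)=a(s)a(-s)+R^{-1}g(-s)^\top Qg(s),\qquad g(s)=\operatorname{adj}(sI-A)B.$$

By controllability, the entries of $g$ form a basis of the polynomials of degree less than $n$. Prescribing $\alpha$ therefore imposes $n$ independent affine conditions on $Q$. Dually, prescribing $\beta$ imposes $n$ on $W$.

So the fibers of $(Q,W)\mapsto\chi_*$ have codimension at least $2n$, and the exceptional $(Q,W)$ lie in a semialgebraic set of codimension at least one. Such a set is contained in a proper algebraic set. ■

### C. Descent Directions Up to the Boundary

Fix $\bar F>0$, and let $\mathcal Z$ be the closure in $\mathcal A_\ell$ of $\{\zeta\in\mathcal D_\ell:F\le\bar F\}$. Monic Schur polynomials of a fixed degree are bounded, and $F\le\bar F$ then bounds $N$. By (5), $\mathcal Z$ is compact.

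Let $\zeta_0=(p_0,q_0)\in\mathcal Z$. Factor $\chi_0=f_0g_0$ into monic polynomials, where $g_0$ is Schur and $f_0$, of degree $k\ge0$, has all its roots on the unit circle. By Fatou's lemma, $H_0=N_0/\chi_0$ is square integrable on the circle, so $f_0$ divides $N_0$. By (5), it also divides $p_0$ and $q_0$. If $\phi$ is their monic greatest common divisor, then

$$\zeta_0=\phi\,\zeta_1,\qquad f_0\mid\phi,\qquad \zeta_1\in\mathcal D_m\text{ is coprime},\qquad m=\ell-\deg\phi.$$

Since $f_0$ and $g_0$ are coprime, the factorization continues analytically to $\chi=fg$ near $\zeta_0$, with $g$ Schur. Partial fractions give $H=G+r/f$, where $G$ has denominator $g$, $\deg r<k$, and $r=0$ at $\zeta_0$. On $\mathcal D_\ell$ near $\zeta_0$,

$$F=F_{\rm reg}+F_{\rm sing},\qquad F_{\rm reg}=\|G\|^2+2\langle G,r/f\rangle,\qquad F_{\rm sing}=\|r/f\|^2.$$

The poles of $G$ stay away from the circle, so $F_{\rm reg}$ is analytic on a full neighborhood of $\zeta_0$ in $\mathcal A_\ell$. Its derivative at $\zeta_0$ in a direction $\Delta$ is

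$$DF_{\rm reg}[\Delta]=2\langle H_0,DH[\Delta]\rangle. \tag{10}$$

We extend $H$, $f$, $r$ and $F_{\rm reg}$ to be invariant under scaling of $\zeta$. Any $\Delta\in\mathcal P_\ell$ can then be used as a direction, because adding a multiple of $\zeta_0$ makes it tangent to $\mathcal A_\ell$ without changing their derivatives.

**Lemma 3.** Suppose that $H_0\ne0$, and that either $k=0$ or the data are regular. Then there is a direction $\Delta$ at $\zeta_0$ such that $DF_{\rm reg}[\Delta]=-1$ and every pole of $DH[\Delta]$ on the unit circle is simple.

*Proof:* Differentiating (4) gives

$$DH[\Delta]=\chi_*(p_0\Delta_q-q_0\Delta_p)/\chi_0^2.$$

Let $\psi$ be a monic divisor of $\phi$ of degree $j$, and take $\Delta=(\phi/\psi)\tilde\Delta$ with $\tilde\Delta\in\mathcal P_{m+j}$. Then

$$DH[\Delta]=\frac{\chi_*w}{\psi\chi_1^2},\qquad w=p_1\tilde\Delta_q-q_1\tilde\Delta_p. \tag{11}$$

The kernel of $\tilde\Delta\mapsto w$ is $\{h\zeta_1:\deg h\le j\}$. Counting dimensions, $w$ ranges over all polynomials of degree less than $2m+j$.

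Let $\nu$ be the residual of $\zeta_1$. It is nonzero because $H_0=N_1/\chi_1\ne0$. Since $\psi^\sharp$ has no roots in the open disc, there is a unique $\nu_\psi$ of degree less than $n+m$ with $\psi^\sharp\nu_\psi\equiv\nu\pmod{\chi_1}$. Put $\tilde w(z)=z^{2m+j-1}w(1/z)$. Integrating over a circle of radius slightly less than one, we obtain from (10), (11) and (8)

$$\frac12DF_{\rm reg}[\Delta]=\frac1{2\pi\mathrm i}\oint\frac{N_1\chi_*^\sharp\,\tilde w}{\chi_1\,\psi^\sharp(\chi_1^\sharp)^2}\,dz=\frac1{2\pi\mathrm i}\oint\frac{\nu_\psi\tilde w}{\chi_1}\,dz.$$

Suppose this vanishes for every $w$. Then the first $2m+j$ coefficients of $\nu_\psi/\chi_1$ at infinity vanish, so $\deg\nu_\psi<n-m-j$. The product $\psi^\sharp\nu_\psi$ then has degree less than $n-m$, and the congruence becomes an equality:

$$\nu=\psi^\sharp\nu_\psi,\qquad \deg\nu_\psi<n-m-j. \tag{12}$$

If $k=0$, choose $\psi=\phi$. Then $n-m-j=n-\ell\le0$, and (12) gives $\nu=0$, which is false. If $k\ge1$, choose for $\psi$ an irreducible real factor of $f_0$. Then (12) says that the nonzero polynomial $\nu$ has degree less than $n-m$ and a root on the circle, contrary to regularity.

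So in both cases some $w$ gives a nonzero derivative, which we scale to $-1$. The claim about poles follows from (11). ■

The case $k=0$ shows, with no genericity assumption, that $J$ has no suboptimal stationary points in $\mathcal K$.

Near the boundary, the gradient of $F_{\rm sing}$ is unbounded. The next lemma controls it along a suitable vector field, and it takes the place of coerciveness in our convergence proof.

**Lemma 4 (Descent field).** Let the data be regular, and let $\bar J>J_*$ and $\delta>0$. There are smooth maps $U:\mathcal K\to\mathbb R^{2\ell}$ and $\mu:\mathcal K\to[1,\infty)$, and a constant $M$, such that on $\{J\le\bar J\}$,

$$\nabla J^\top(U-\mu\theta)\le\delta-(J-J_*), \tag{13}$$

$$\|DU\|+\|D\mu\|\le M,\qquad |U|+\mu\le M(1+|\theta|). \tag{14}$$

*Proof:* Put $\bar F=(\bar J-J_*)/(2RV)$ and $\bar\delta=\delta/(2RV)$. Near each $\zeta_0\in\mathcal Z$, we first construct a smooth vector field $X$ on $\mathcal A_\ell$ and a constant $M_0\ge0$ with

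$$DF[X]\le\bar\delta-F\ \text{ on }\mathcal D_\ell\cap\{F\le\bar F\},\qquad D\varepsilon[X]\ge-M_0\varepsilon\ \text{ on }\mathcal D_\ell. \tag{15}$$

*Case 1: $k=0$.* Here $\varepsilon(\zeta_0)>0$, so the second inequality holds locally for any smooth field. If $H_0=0$, take $X=0$. Otherwise take a large constant multiple of the direction in Lemma 3.

*Case 2: $k\ge1$ and $H_0\ne0$.* Take $\Delta$ from Lemma 3. At $\zeta_0$ we have $DH[\Delta]=DG[\Delta]+Dr[\Delta]/f_0$, so $Dr[\Delta]/f_0$ has only simple poles. By interpolation, there is a real polynomial $\kappa$ with

$$\frac{Dr[\Delta]}{f_0}=\sum_{f_0(\lambda)=0}\frac{\kappa(\lambda)}{z-\lambda},$$

where roots are counted with multiplicity. For monic $f$ of degree $k$, let $r_f$ be the remainder of $\kappa f'$ modulo $f$, with the prime denoting $d/dz$. Then $r_f$ depends smoothly on $f$, and

$$\frac{r_f}{f}=\sum_{f(\lambda)=0}\frac{\kappa(\lambda)}{z-\lambda}.$$

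In particular, $r_{f_0}=Dr[\Delta]$. When $f$ is Schur, all coefficients of $r_f/f$ at infinity are bounded in modulus by $M_1=k\max_{|z|\le1}|\kappa(z)|$.

Next, the map $\zeta\mapsto(f,r)$ is a submersion at $\zeta_0$. Indeed, a direction $h\zeta_0/f_0$ with $\deg h<k$ changes only a cancelled factor, so it gives $Df=h$, $Dr=0$ and $DF_{\rm reg}=0$. The directions (11) with $\psi=f_0$ give $Dr\equiv\chi_*w\chi_1^{-2}\pmod{f_0}$, which is arbitrary.

Thus $(f,r)$ can be completed to local coordinates. For any $\eta\ge0$, we may choose a smooth field with

$$Df[X]=zf'-kf,\qquad Dr[X]=zr'-kr+\eta\,r_f, \tag{16}$$

whose value at $\zeta_0$ is $\eta\Delta+h\zeta_0/f_0$ for a suitable $h$. Then $DF_{\rm reg}[X]=-\eta$ at $\zeta_0$. This field moves the roots of $f$ radially inward while changing their residues in a descent direction.

To estimate $DF_{\rm sing}[X]$ on $\mathcal D_\ell$, write $r/f=\sum_th_tz^{-t}$. By (16), $D(r/f)[X]=z(r/f)'+\eta r_f/f$. Therefore

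$$DF_{\rm sing}[X]\le-2\sum_tt\,h_t^2+2\eta M_1\sum_t|h_t|. \tag{17}$$

The Hankel matrix $\Gamma=(h_{i+j-1})_{i,j\ge1}$ has rank at most $k$, and its Hilbert–Schmidt norm satisfies $\|\Gamma\|_{\rm HS}^2=\sum_tt\,h_t^2$. Its diagonal and first superdiagonal together list all the $h_t$. Each of the two has absolute sum at most the nuclear norm of $\Gamma$, which is the bound of Boyd and Doyle [23]. Hence $\sum_t|h_t|\le2\sqrt k\,\|\Gamma\|_{\rm HS}$, and

$$DF_{\rm sing}[X]\le-2\|\Gamma\|_{\rm HS}^2+4\eta M_1\sqrt k\,\|\Gamma\|_{\rm HS}\le2kM_1^2\eta^2.$$

This estimate holds however close the roots of $f$ are to the circle or to each other.

Fix $\eta>0$ with $2kM_1^2\eta\le1/4$, and shrink the neighborhood until $DF_{\rm reg}[X]\le-3\eta/4$ on it. Then $DF[X]\le-\eta/2$ at its points in $\mathcal D_\ell$. Also, by (6) and (16),

$$\frac{D\varepsilon[X]}{\varepsilon}=\frac{Dg[X](-1)}{g(-1)}+\sum_{f(\lambda)=0}\frac1{1+\lambda}-k. \tag{18}$$

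The first term is locally bounded, and $\operatorname{Re}(1+\lambda)^{-1}>0$ for $|\lambda|<1$. So (18) is bounded below. Multiplying $X$ by $2\bar F/\eta$ gives (15).

*Case 3: $k\ge1$ and $H_0=0$.* The submersion argument still applies, and we use (16) with $\eta=0$. Then (17) gives $DF_{\rm sing}[X]\le-F_{\rm sing}$. Both $F_{\rm reg}$ and its derivative vanish at $\zeta_0$, so $F_{\rm reg}+DF_{\rm reg}[X]\le\bar\delta$ nearby. Together with (18), this gives (15).

*Patching.* Cover the compact set $\mathcal Z$ by finitely many of these neighborhoods. Combine the fields using nonnegative, smooth, compactly supported weights that sum to one on $\mathcal Z$. The result is a smooth, compactly supported field $X$ on $\mathcal A_\ell$ that satisfies (15) globally for some $M_0$.

Write $X=(X_0,X_1)$ in the coordinates (6), so that $X_0=D\varepsilon[X]$. The corresponding field on $\mathcal K$ is $\sigma X_1-\sigma X_0\theta=U-\mu\theta$, where

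$$U=\sigma X_1+(M_0+1)\theta,\qquad \mu=\sigma X_0+M_0+1.$$

By (15) and (7), $\mu\ge1$ and (13) holds.

On $\{J\le\bar J\}$, the point $\zeta=(1,\theta)/\sigma$ is bounded and $\sigma$ is affine, so $\|D_\theta\zeta\|=O(1/\sigma)$. Hence $\sigma X(\zeta(\theta))$ has bounded derivative and at most linear growth there. This proves (14). ■

## IV. GLOBAL CONVERGENCE OF THE HEAVY-BALL FLOW

We first show that almost no solution reaches the stability boundary in finite time. We then show that, for regular SISO data, every remaining solution minimizes the cost.

Let $\Sigma$ be the set of points of $\partial\mathcal K$ that are limits of sequences in $\mathcal K$ with bounded cost. The link between such points and non-minimality is known [24]. We need a bound on the size of $\Sigma$.

**Lemma 5.** For either parameterization and any $\ell\ge1$, $\Sigma$ is contained in a semialgebraic set of codimension at least two.

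*Proof:* At a point of $\Sigma$, the closed-loop matrix has an eigenvalue $\lambda$ on the imaginary axis. By Fatou's lemma, the closed-loop transfer matrix from the normalized noises to $(Q^{1/2}x,R^{1/2}u)$ is square integrable on that axis. So $\lambda$ is not a pole, and it must be unobservable or uncontrollable.

In the first case there is $(x,\xi)\ne0$ with

$$Ax+BC_K\xi=\lambda x,\quad B_KCx+A_K\xi=\lambda\xi,\quad Q^{1/2}x=0,\quad C_K\xi=0.$$

Observability of $(Q^{1/2},A)$ forces $x=0$. Hence

$$A_K\xi=\lambda\xi,\qquad C_K\xi=0,\qquad \xi\ne0. \tag{19}$$

The second case gives the same condition for $(A_K^\top,B_K^\top)$.

Consider the state-space parameterization. If $\lambda=0$, the real line spanned by $\xi$ depends on $\ell-1$ parameters, and (19) imposes at least $\ell+1$ independent affine conditions on $\theta$. If $\lambda\ne0$, the real and imaginary parts of $\xi$ are independent. Then $\lambda$ and the complex line spanned by $\xi$ depend on $2\ell-1$ real parameters, and (19) imposes at least $2\ell+2$ conditions. The transposed case is identical.

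In the controllable parameterization only the unobservable case can occur, and (19) means $p(\lambda)=q(\lambda)=0$ in the variable $s$. For $\lambda=0$ these are two independent conditions. For $\lambda\ne0$, necessarily $\ell\ge2$, and they are four independent conditions with one free parameter. ■

**Theorem 1 (Stability is preserved).** Consider a multivariable plant in the state-space parameterization, or a SISO plant in the controllable parameterization, under the assumptions of Section II-A. Let $\ell\ge1$ and $\gamma>0$. For almost every initial condition in $\mathcal K\times\mathbb R^d$, the solution of (2) exists and remains in $\mathcal K$ for all $t\ge0$.

*Proof:* Suppose a solution has a finite maximal time $t_{\max}$. Its speed is bounded by (3), so $\theta(t)$ has a limit as $t\uparrow t_{\max}$. This limit is not in $\mathcal K$, since otherwise the solution could be continued. The cost is bounded, so the limit lies in $\Sigma$.

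By Lemma 5 and semialgebraic stratification [22], $\Sigma$ is covered by countably many compact subsets $\Sigma_i$ of smooth submanifolds of codimension at least two. Fix $i$ and positive integers $T$ and $\bar v$. Let $\mathcal B$ be the set of initial conditions with $t_{\max}\le T$, $2E(0)\le\bar v^2$, and limit in $\Sigma_i$. It suffices to show that $\mathcal B$ is null.

For $\tau>0$, put

$$\mathcal N_\tau=\{(\theta,\dot\theta):\operatorname{dist}(\theta,\Sigma_i)\le\bar v\tau,\ |\dot\theta|\le\bar v\}.$$

Its volume is $O(\tau^2)$ as $\tau\to0$. A solution starting in $\mathcal B$ lies in $\mathcal N_\tau$ at the last multiple of $\tau$ strictly before $t_{\max}$.

The phase-space vector field of (2) has divergence $-\gamma d$. By Liouville's formula, the time-$t$ flow map, which is injective on its open domain, has Jacobian determinant $e^{-\gamma dt}$. For $t\le T$, the preimage of $\mathcal N_\tau$ thus has volume at most $e^{\gamma dT}\operatorname{vol}\mathcal N_\tau$. Summing over the multiples of $\tau$ bounds the outer measure of $\mathcal B$ by

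$$(T/\tau+1)\,e^{\gamma dT}\,O(\tau^2),$$

which tends to zero with $\tau$. ■

We can now prove the main result.

**Theorem 2 (Almost global convergence).** Consider a SISO plant of order $n$ with regular data, the controllable parameterization of order $\ell\ge n$, and any $\gamma>0$. The following hold for every solution of (2) that exists for all $t\ge0$, and hence for almost every initial condition.

(a) $J(\theta(t))\to J_*$ and $\dot\theta(t)\to0$.

(b) If $\ell=n$ and $p_*,q_*$ are coprime, then $\theta(t)$ stays in a compact subset of $\mathcal K$ and converges exponentially to the optimal parameter $\theta_*$.

By Lemma 2, the regularity and coprimeness hypotheses hold for every first-order plant, and for every minimal SISO plant with generic $(Q,W)$.

*Proof:* (a) By (3), $E(t)$ decreases to some $E_\infty\ge0$. Suppose $E_\infty>0$. Apply Lemma 4 with $\bar J=J_*+E(0)$ and $\delta=E_\infty/2$. Along the solution, $J-J_*\ge2\delta-\frac12|\dot\theta|^2$, so

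$$\nabla J^\top(U-\mu\theta)\le-\delta+\tfrac12|\dot\theta|^2. \tag{20}$$

Define

$$\rho=1+|\theta|^2,\qquad Y=\frac{U}{\mu\rho}-\frac{\theta}{\rho},\qquad \Lambda=\frac\gamma2\log\rho-\dot\theta^\top Y.$$

By (14) and $\mu\ge1$, the quantities $Y$, $DY$ and $|U|^2/\rho$ are bounded along the solution. Differentiating $\Lambda$ and using (2), the terms in $\theta^\top\dot\theta$ cancel, leaving

$$\dot\Lambda=\frac{\gamma\,\dot\theta^\top U+\nabla J^\top(U-\mu\theta)}{\mu\rho}-\dot\theta^\top DY\,\dot\theta.$$

Now use (20) and $\gamma\dot\theta^\top U\le\delta/2+\gamma^2|U|^2|\dot\theta|^2/(2\delta)$. For some constant $M_2$,

$$\dot\Lambda\le-\frac{\delta}{2\mu\rho}+M_2|\dot\theta|^2. \tag{21}$$

Since $|\dot\theta|^2$ is integrable, $\Lambda$ is bounded above. Since $\dot\theta^\top Y$ is bounded, so is $\rho$, and by (14) so is $\mu\rho$. Integrating (21) again gives $\Lambda\to-\infty$. This contradicts $\Lambda\ge-|\dot\theta||Y|$. Therefore $E_\infty=0$, which proves (a).

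(b) The points $\zeta(\theta(t))$ stay in a compact subset of $\mathcal A_n$. Since $F\to0$ and $\chi$ is bounded, every limit point has $N=0$. By coprimeness, it is a scalar multiple of $(p_*,q_*)$, and so it equals $\zeta(\theta_*)$. Hence $\theta(t)\to\theta_*$, and the closure of the trajectory is a compact subset of $\mathcal K$.

Return to the variable $s$. By Lemma 1, the Hessian of $J$ at $\theta_*$ is the quadratic form

$$(\Delta_p,\Delta_q)\mapsto2RV\,\big\|(p_*\Delta_q-q_*\Delta_p)/\chi_*\big\|_{\mathcal H_2}^2.$$

It is positive definite, because $p_*,q_*$ are coprime and $\deg\Delta_p<n$. The eigenvalues of the linearization of (2) solve $\lambda^2+\gamma\lambda+h=0$, where $h>0$ is an eigenvalue of the Hessian. They have negative real parts, so the convergence is exponential. ■

In particular, any amount of momentum gives almost global convergence in Example 1. The result also carries over to Polyak's iteration with step size $\tau^2$ and momentum $1-\gamma\tau$,

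$$v_{i+1}=(1-\gamma\tau)v_i-\tau\nabla J(\theta_i),\qquad \theta_{i+1}=\theta_i+\tau v_{i+1}. \tag{22}$$

**Corollary 1.** Assume the hypotheses of Theorem 2(b). For almost every $(\theta_0,v_0)\in\mathcal K\times\mathbb R^{2n}$, there is $\tau_0>0$ such that, for all $0<\tau<\tau_0$, the iterates (22) are stabilizing and converge linearly to $\theta_*$.

*Proof:* On compact subsets of $\mathcal K\times\mathbb R^{2n}$, the map (22) differs from an Euler step for (2) by $O(\tau^2)$. Near $(\theta_*,0)$, the difference is $O(\tau^2|(\theta-\theta_*,v)|)$.

Take a strict quadratic Lyapunov function for the linearization of (2). On a small sublevel ellipsoid independent of $\tau$, each step with small $\tau$ multiplies this function by at most $1-c\tau$, for some $c>0$.

By Theorem 2, the solution of (2) from almost every $(\theta_0,v_0)$ enters the interior of this ellipsoid in finite time, along a compact arc in $\mathcal K\times\mathbb R^{2n}$. By the discrete Gronwall inequality, the iterates follow this arc within $O(\tau)$. For small $\tau$, they therefore remain feasible and enter the ellipsoid. ■

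## V. CONCLUSION

We have shown that momentum changes the global behavior of direct policy search for LQG control. Gradient flow can lose stability from an open set of policies on a first-order plant. The heavy-ball flow loses stability in finite time only from a null set of initial conditions. For generic SISO problems of any order, it also reaches the global optimum from almost every initial condition, using the original cost and the Euclidean gradient in the controllable parameterization.

Our results assume exact gradients, and the transient time, the stability margin and the admissible step size depend on the initial condition. The almost-everywhere statements do not cover initialization at exactly zero velocity. We do not know whether regularity can be dropped from Theorem 2, and for multivariable plants we have proved preservation of stability but not convergence.
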